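# Density-Based Clustering over an Evolving Data Stream with a Linear Number of Micro-clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The DenStream algorithm of Cao, Ester, Qian and Zhou summarizes a stream of exponentially fading points. Let $W$ be the total weight of the stream, $\theta$ the outlier threshold, and $k=W/\theta$. The memory bound proved for DenStream is at least of order $k\log T$ micro-clusters as the elapsed time $T$ grows. We give randomized algorithms that keep $O(k)$ micro-clusters. At any given time, with high probability, they estimate the weight of all $\epsilon$-balls of $\mathbb R^d$ simultaneously, up to a factor $1+\rho$ in the radius, a factor $1\pm\eta$ in the weight, and an additive $\theta$. Suppose the points lie in a ball of radius $\Delta\epsilon$. For fixed $\rho$ and $\eta$, the memory is $O(kd)$ words in every dimension, and $O(kd\log\Delta)$ bits once $d=\Omega(\log^2W)$. When $d$ exceeds a fixed polynomial in $k$, $1/\rho$, $1/\eta$ and $\log W$, it is $O(kd(\log\Delta+\rho^{-2}))$ bits. Both bit bounds are optimal if $k$ and $\Delta$ exceed absolute constants and, for the second, $\theta\ge\rho^{-2}$. We also bound the memory of DenStream itself independently of $T$, sharply for fast streams, and show that it can overlook a location carrying a third of the weight.

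**Keywords:** Density based clustering, Evolving data streams, Space complexity.

## 1 Introduction

A density-based clustering is determined by the places where a ball of radius $\epsilon$ contains much weight. On an evolving stream these places change, and the points that make them dense cannot all be stored. A summary for this task should meet three requirements:

1. Its size should not grow with time, and should be close to $k=W/\theta$, the largest possible number of separate places of weight $\theta$.
2. It should be accurate for every ball, since clusters can have any shape and position.
3. It should tolerate arbitrary outliers and high dimension.

The main theorem of Cao et al. [5, Theorem 4.1] addresses the first requirement. It bounds the number of outlier micro-clusters of DenStream by $vT_p\log(T/T_p)$. Here $v$ is the stream speed, $T_p$ is the pruning period, and $vT_p\ge k$. Their precision lemmas concern only the micro-clusters that the algorithm happens to form.

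The usual alternatives also fall short. A grid cuts a ball into exponentially many cells. A random sample pays a logarithmic factor in stored points in order to cover all balls at once. Our algorithms do sample, but they store only $O(k)$ positions in full. The results are as follows, where $\delta$ is the failure probability and $\Lambda=\log(2W/\delta)$.

- **Linear memory (Theorem 4.1).** For fixed $\rho,\eta$, we meet all three requirements with $O(kd)$ words of $\log\Delta+\Lambda$ bits. This is the space of $O(k)$ DenStream micro-clusters.
- **Bit bounds (Theorem 4.1).** For fixed $\rho,\eta$, $O(k(d+\Lambda^2)\log\Delta)$ bits suffice. If $d\ge(k\Lambda/(\rho\eta))^{C}$ for an absolute constant $C$, then $O(kd(\log\Delta+\rho^{-2}))$ bits suffice for all $\rho,\eta$.
- **A lower bound (Theorem 5.2).** If $k\ge100$ and $\Delta\ge100k^{2/d}$, every algorithm with this precision needs $\Omega(kd(\log\Delta+\min\{d,\theta,\rho^{-2}\}))$ bits.
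- **DenStream itself (Theorem 5.1).** It never holds more than $vT_p(2+\ln\kappa)$ outlier micro-clusters, for an explicit $\kappa\le\theta$. If $vT_p\ge\kappa$, it can hold $vT_p(\ln\kappa-3)$. Thus a logarithmic factor is inherent in its pruning rule.

Unlike DenStream, the new algorithms are randomized. Their memory bounds always hold. Their precision holds with probability $1-\delta$ at each given time, for a stream fixed in advance.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithms. Section 5 analyzes DenStream and proves the lower bound, and Section 6 concludes.

## 2 Related work

For discrete items the problem is well understood. The analysis in [5] parallels that of Lossy Counting [17], and Manjhi et al. [16] gave a time-independent bound for a fading version of that algorithm. Time independence in Theorem 5.1 is therefore to be expected; its contribution is the sharp value. Cormode, Korn and Tirthapura [9] handle fading items with $O(k)$ counters. Applying such counters to grid cells, which D-Stream [6] uses as its summary, costs a factor exponential in $d$ if balls are to be estimated.

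The closest algorithm with geometric guarantees is HAC, by Alet et al. [1]. It works in any metric space and supports fading. For fixed accuracy it stores $O(k\log(k/\delta))$ points, and it separates places that are dense at radius $\epsilon$ from places that are sparse at radius $5\epsilon$. In Euclidean space we remove the logarithm and reduce the factor 5 to $1+\rho$. Random samples that are relative approximations [12] need no slack in the radius, but take $O(kd\log k)$ points for fixed accuracy and confidence. The radius slack comes from the approximate DBSCAN of Gan and Tao [11]. Mo, Song and Ding [19] study it for streams whose inliers have low doubling dimension.

Kalavas and Psarros [14] study the query time of approximate ball counting on a stored point set. Alon, Hanneke, Moran and Waknine [2] show that, for data in the unit ball, $O(k/\rho^2)$ points suffice to come within $\rho$ of every halfspace holding a $1/k$ fraction of the data, and that this is optimal. That offline hitting result has the same order as our second dictionary.

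We borrow several tools. Cancellation is due to Misra and Gries [18], and promotion out of an outlier buffer to [5]. Storing points as offsets from nearby points appears in metric sketches such as [13]. Our first coder uses matching pursuit [15]. The second adapts the barrier method [3] and its online versions [8, 4].

## 3 Fundamental Concepts

At each step $t=1,2,\dots$, at most $v$ points of $\mathbb R^d$ arrive. A point of age $g$ has weight $2^{-\lambda g}$, so the total weight is at most $W=v/(1-2^{-\lambda})$. As in [5], $\mu$ is the core threshold and $\theta=\beta\mu$ is the outlier threshold. We assume $1<\theta\le W$.

We scale so that $\epsilon=1$. Except in Section 5.1, all points have norm at most $\Delta$, where $\Delta\ge2$. Let $w_t(q,r)$ be the weight at time $t$ of the closed ball $B(q,r)$. Throughout, $0<\rho\le1$, $0<\eta\le1/2$, $0<\delta\le1/3$, and $\log$ is binary. Memory means the number of bits retained between arrivals, including random seeds.

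**DEFINITION 3.1.** (*precise estimator*) A function $\hat w$ is precise at time $t$ if, for every $q\in\mathbb R^d$,
$$(1-\eta)\,w_t(q,1)-\theta\ \le\ \hat w(q)\ \le\ (1+\eta)\,w_t(q,1+\rho)+\theta .$$

**DEFINITION 3.2.** (*epoch*) Time is divided into epochs of $H=\lfloor1/\lambda\rfloor+1$ steps.

At the end of an epoch, each of its points has weight at least $1/2$. A full epoch then has total weight $W(1-2^{-\lambda H})\in[W/2,W]$. Hence $W/2\le vH\le2W$.

Let $\mathbb L=d^{-1/2}\mathbb Z^d$, and let $[x]$ be a nearest point of $\mathbb L$ to $x$, so that $|x-[x]|\le1/2$. By comparison of volumes, a ball of radius $R\ge1$ contains at most $(7R)^d$ points of $\mathbb L$. Such a point therefore takes $O(d\log 2R)$ bits.

**PROPERTY 3.1.** (*fingerprints*) Let $n\ge2$ and $0<\alpha,\delta_0<1$. There is a random map $x\mapsto\tilde x\in\mathbb R^p$, with $p=O(\alpha^{-2}\log(n/\delta_0))$, such that for any fixed set $X$ of at most $n$ points, with probability $1-\delta_0$,
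$$\big||\tilde x-\tilde y|-|x-y|\big|\le\alpha(1+|x-y|)\qquad\text{for all }x,y\in X\cup\{0\}.$$
On this event each $\tilde x$ takes $O(p\log((2+|x|)/\alpha))$ bits, and inner products of vectors of norm at most 2 are preserved within $O(\alpha)$. The seed has $O(\log(n/\delta_0)\log(2pd))$ bits.

*Proof.* Let $\Pi$ be a $p\times d$ matrix with $O(\log(n/\delta_0))$-wise independent uniform entries $\pm p^{-1/2}$. It preserves the norm of a fixed vector within a factor $1\pm\alpha$, except with probability $\delta_0/(n+1)^2$ [7]. Take a union bound over all pairs, and round $\Pi x$ to $\alpha p^{-1/2}\mathbb Z^p$. The statement on inner products follows by polarization. ∎

## 4 Clustering Algorithm

### 4.1 Micro-cluster Maintenance

We first ignore fading and summarize a *block*. This is a sequence of at most $2W$ weighted points with total weight at most $K$, where $1\le K\le100k$. Write $w(q,r)$ for the block's weight in $B(q,r)$. We aim at Definition 3.1 with additive error 3 in place of $\theta$. Put
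$$J=\lceil\log k\rceil+2,\qquad \delta'=\frac{\delta}{J+1},\qquad s=\lceil C_1\eta^{-1}\rho^{-10}\Lambda\rceil,\qquad N=3Ks,$$
where $C_1$ is a large absolute constant. Note that $\log(1/\delta')=O(\Lambda)$.

**Sampling.** A point of weight $\omega$ is replaced by an independent Poisson number of copies, with mean $s\omega$. These copies form the *sample*. Let $n^-(q)$ and $n^+(q)$ count the sample points with $|x-q|^2\le1+\rho/2$ and with $|x-q|^2\le1+3\rho/2$, respectively.

**LEMMA 4.1.** *With probability at least $1-\delta'/3$, the sample has at most $N$ points and, for every $q$,*
$$n^-(q)\ge(1-\eta)s\,w(q,1)-s,\qquad n^+(q)\le(1+\eta)s\,w(q,1+\rho)+s.$$

*Proof.* We use a standard margin argument. Let $X$ be the block. Fix $q$ and $r\in\{1,1+3\rho/2\}$, and set
$$P=\{x\in X:|x-q|^2\le r\},\qquad P'=\{x\in X:|x-q|^2\le r+\rho/2\}.$$
Suppose $P$ contains a point $x_0$, and let $X_0=X\cap B(x_0,4)\supseteq P$. On $X_0$, the vectors $\phi(x)=(x-x_0,\ |x-x_0|^2,\ 1)$ have norm $O(1)$. The function $r+\rho/4-|x-q|^2$ is a linear function of $\phi(x)$ whose coefficient vector has norm $O(1)$. It is at least $\rho/4$ on $P$ and at most $-\rho/4$ on $X_0\setminus P'$.

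By the perceptron theorem [20], some signed sum $\psi$ of $O(\rho^{-2})$ vectors $\phi(x)$ strictly separates these two sets. So $R=\{x\in X_0:\langle\psi,\phi(x)\rangle>0\}$ satisfies $P\subseteq R\subseteq P'$. If $P$ is empty, take $R=\emptyset$. All these sets $R$, together with $X$, lie in a family of size $(2W)^{O(\rho^{-2})}$ that does not depend on the sample.

The number $Y$ of sample points coming from $R$ is Poisson with mean $m=s\,w(R)$. Bernstein's inequality gives $\Pr(|Y-m|\ge y)\le2e^{-y^2/(2(m+y))}$. For $y=\eta m+s$ this is at most $2e^{-\eta s/4}$. A union bound over the family gives both inequalities, since $1+2\rho\le(1+\rho)^2$. The case $R=X$ bounds the sample size by $1.5Ks+s\le N$. ∎

We assume this event from now on. It remains to maintain a function $c$ such that, for all $q$,

$$(4.1)\qquad n^-(q)-2s\le c(q)\le n^+(q)+s .$$

Then $c/s$ has additive error at most 3. We give three ways to do so. Each keeps at most $3K$ *anchors*, which are the centers of our micro-clusters.

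**Cancellation.** The first way stores each retained sample point as an offset from an anchor.

---
**Algorithm 1 Cancelling** ($x$)

1. Round $x$ to $(\rho/20)\mathbb L$ and add it to a multiset $S$.
2. Choose a maximal subset $A\subseteq S$ with pairwise distances greater than 4.
3. If $|A|\ge3K$, delete $A$ from $S$ and return to line 2.
4. Store $A$ as the anchors. Store each other point of $S$ as an offset from an anchor within distance 4.
---

**LEMMA 4.2.** *For fixed $\rho,\eta$, Algorithm 1 achieves (4.1) with $O(Kd(\log\Delta+\Lambda))$ bits.*

*Proof.* Let $c(q)$ count the points of $S$ with $|x-q|^2\le1+\rho$. Rounding moves a point by at most $\rho/40$. So without deletions we would have $n^-\le c\le n^+$. There are at most $N/(3K)=s$ deletions, and each removes at most one point from $B(q,2)$. This gives (4.1).

List the offsets after their anchors. An anchor takes $O(d\log\Delta)$ bits, an offset takes $O(d)$ bits, and $N=O(K\Lambda)$. ∎

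**Promotion.** The offsets above still cost $Kd\Lambda$ bits. To remove this term, we keep fingerprints of the sample points in place of their coordinates. Use Property 3.1 for the sample points and their roundings $[x]$, with $\alpha=\rho/12000$ and $\delta_0=\delta'/3$.

---
**Algorithm 2 Promoting** ($x$)

1. If an anchor $a$ satisfies $|x-a|\le11$, *accept* $x$: store $\tilde x$ and the index of $a$, pass $z=(x-a)/11$ to the coder, and stop.
2. Otherwise *reject* $x$ and put $\tilde x$ in the outlier buffer.
3. If at least $s$ buffered fingerprints lie within distance 5 of $\tilde x$, remove them and make $[x]$ an anchor.
---

**LEMMA 4.3.** *There are at most $3K$ anchors. On the event of Property 3.1, every ball $B$ of radius 2 contains at most $s$ rejected points.*

*Proof.* Each anchor removes at least $s$ fingerprints, which gives the first claim.

Points within distance 4 have fingerprints within distance 5. Fingerprints within distance 5 come from points within distance 6. So if the fingerprint of a point of $B$ is removed, the new anchor is within $6+\frac12+4<11$ of every point of $B$. No later point of $B$ is then rejected.

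Consequently, when an $s$-th point of $B$ is rejected, the fingerprints of all $s$ of them are in the buffer. Line 3 then removes them, and no further point of $B$ is rejected. ∎

Put $\gamma=\rho/1200$. A *coder* receives at most $N$ vectors $z_i$ of norm at most 1. Its state must determine vectors $\hat z_i$ such that

$$(4.2)\qquad \#\{i:|\langle u,z_i-\hat z_i\rangle|>\gamma\}\le s\quad\text{for every unit vector }u.$$

Individual errors $z_i-\hat z_i$ may be long, provided that few of them have a large component along any one direction. The coder uses fresh randomness, which is independent of its input.

**LEMMA 4.4.** *On the event of Property 3.1, Algorithm 2 with a coder satisfying (4.2) achieves (4.1).*

*Proof.* Let $a_i$ be the anchor of the accepted point $x_i$, and put $\hat x_i=a_i+11\hat z_i$. Given $q$, let $I=\{i:|a_i-q|\le13\}$. This set includes all accepted points of $B(q,2)$.

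If $I$ is empty, let $c(q)=0$; then (4.1) follows from Lemma 4.3. Otherwise fix an anchor $a$ with $|a-q|\le13$. Let $c(q)$ count the $i\in I$ for which
$$e_i=|\tilde x_i-\tilde a|^2+|q-a|^2-2\langle\hat x_i-a,\,q-a\rangle$$
is at most $1+\rho$. We have
$$e_i-|x_i-q|^2=\big(|\tilde x_i-\tilde a|^2-|x_i-a|^2\big)+22\langle z_i-\hat z_i,\,q-a\rangle .$$

Since $|x_i-a|\le37$, the first term is at most $3000\alpha=\rho/4$ in absolute value. The vector $q-a$ is the same for all $i$. So by (4.2), the second term is at most $286\gamma\le\rho/4$ in absolute value, except for at most $s$ indices. Outside these indices, $e_i$ is within $\rho/2$ of $|x_i-q|^2$. By Lemma 4.3, at most $s$ further points of $B(q,2)$ are missed through rejection. ∎

**Coding by pursuit.** Put
$$g=\gamma^2/2,\qquad h=g^2/16,\qquad L=\lfloor4/h^2\rfloor+1,\qquad m=\lfloor s\gamma^2/(4L)\rfloor .$$
We have $m\ge1$ by the choice of $s$. There are $L$ levels. Each has a dictionary, a list, and its own independent fingerprint map. The map preserves inner products within $g/4$, with $\delta_0=\delta'/(3L)$.

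---
**Algorithm 3 Pursuit** ($z$)

Start at level 1 with $r=z$.

1. If some $y$ in this level's dictionary has $|\langle r,y\rangle|\ge h$, subtract $\operatorname{sign}(\langle r,y\rangle)\,hy/4$ from $r$. Record this, and go to line 1 of the next level.
2. Otherwise, if at least $m$ entries $\tilde r'$ of this level's list have $|\langle\tilde r,\tilde r'\rangle|\ge3g/4$, *admit* $r$. That is, add its rounding $y\in2h\mathbb L$ to the dictionary, subtract $y$ from $r$, record this, and stop.
3. Otherwise *list* $r$: append $\tilde r$ to the list and stop.
---

**LEMMA 4.5.** *For fixed $\rho,\eta$, with probability at least $1-\delta'/3$, Algorithm 3 achieves (4.2) with $O(K(d+\Lambda^2))$ bits.*

*Proof.* Dictionary vectors have norm at most 2, so line 1 lowers $|r|^2$ by at least $h^2/4$. Thus $|r|\le1$ throughout, and $L$ levels suffice. The vectors entering a level depend only on the maps of earlier levels. Hence Property 3.1 applies at every level. Let $\hat z_i$ be the sum of the vectors subtracted from $z_i$, so that $z_i-\hat z_i$ is the final value of $r$.

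We first prove (4.2). An admitted vector has final error at most $h\le\gamma$. Suppose that $n\ge1$ listed vectors of one level satisfy $|\langle u,r\rangle|>\gamma$. Each has an inner product of absolute value at least $g$ with fewer than $m$ earlier ones. Add them with signs that make every $\langle u,\pm r\rangle$ positive. The squared norm of the sum gives
$$n^2\gamma^2<n+2n(m-1)+n^2g .$$
Hence $n<4m/\gamma^2$. The total over all levels is at most $s$.

Next we bound the dictionaries. An admitted vector did not pass the test in line 1, and rounding moves a vector by at most $h$. So any two vectors admitted at one level satisfy $|\langle r,r'\rangle|\le2h=g^2/8$. Suppose a listed vector has inner product at least $g/2$ in absolute value with $n$ of them. Taking a signed sum again gives
$$(ng/2)^2\le n+n^2g^2/8,$$
so $n\le8/g^2$. Every admitted vector has inner product at least $g/2$ in absolute value with at least $m$ listed vectors of its level. There are therefore at most $8N/(g^2m)=O(K)$ admissions in all.

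Each dictionary vector takes $O(d)$ bits. The $N=O(K\Lambda)$ fingerprints and records take $O(\Lambda)$ bits each. The seeds take $O(\Lambda^2+d)$ bits. ∎

**Coding by a barrier.** The second coder uses longer fingerprints and obtains the optimal dependence on $\rho$. It expands each input in coarse *digits*:
$$z^{(0)}=z,\qquad y_j=[z^{(j)}],\qquad z^{(j+1)}=2(z^{(j)}-y_j),\qquad 0\le j<\lceil\log(2/\gamma)\rceil .$$
Then $|z^{(j)}|\le1$ and $|y_j|\le3/2$. The vector $z'=\sum_j2^{-j}y_j$ is within $\gamma/2$ of $z$.

Take one fingerprint map that preserves the inner products of all digits of all inputs within $1/(8N)$, with $\delta_0=\delta'/3$. In this coder, write $\tilde z=\sum_j2^{-j}\tilde y_j$. Put $\tau=s\gamma^2/12$, which is at least 56. The dictionary $\mathcal D$ is a multiset of digits, and
$$M=\tau\Big(I+\sum_{y\in\mathcal D}\tilde y\tilde y^\top\Big)-\sum_{\text{stored }\tilde z}\tilde z\tilde z^\top .$$

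---
**Algorithm 4 Barrier** ($z$)

1. While $\tilde z^\top M^{-1}\tilde z>28/\tau$, add to $\mathcal D$ a digit $y$ of $z$ with $\tilde y^\top M^{-1}\tilde y>7/\tau$.
2. Store $\tilde z$.
---

**LEMMA 4.6.** *With probability at least $1-\delta'/3$, Algorithm 4 achieves (4.2) with $O(Kd\rho^{-2})+(k\Lambda/(\rho\eta))^{O(1)}$ bits.*

*Proof.* Initially $M=\tau I$. While $M$ is positive definite, the digit required in line 1 exists. This follows from the triangle inequality in the norm defined by $M^{-1}$, since $\sum_j2^{-j}\le2$.

Adding that digit multiplies $\det M$ by more than 8. Line 2 keeps $M$ positive definite and multiplies $\det M$ by at least $1-28/\tau\ge4^{-28/\tau}$. Let $\tilde Y$ be the matrix with rows $\tilde y$, $y\in\mathcal D$. Since $|\tilde y|^2\le3$, Hadamard's inequality gives
$$8^{|\mathcal D|}\,4^{-28N/\tau}\le\det(M/\tau)\le\det(I+\tilde Y\tilde Y^\top)\le4^{|\mathcal D|}.$$
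So the loop terminates, and $|\mathcal D|\le56N/\tau=O(K\rho^{-2})$. In particular $|\mathcal D|\le N$.

Let $Y$, $Z'$ and $\tilde Z$ have rows $y\in\mathcal D$, $z_i'$ and $\tilde z_i$. Put $Q=(I+\tilde Y^\top\tilde Y)^{-1}$ and $F=\tilde ZQ\tilde Y^\top$. Let $\hat z_i$ be row $i$ of $FY$. Since $M$ is positive definite, $\|\tilde ZQ^{1/2}\|^2\le\tau$ in the operator norm. Moreover $\|Q^{1/2}\|\le1$, $\|Q^{1/2}\tilde Y^\top\|\le1$, and $\tilde Z-F\tilde Y=\tilde ZQ$. Therefore
$$\|F\|^2\le\tau,\qquad\|\tilde Z-F\tilde Y\|^2\le\tau .$$

Let $G$ be the Gram matrix of the rows of $Z'$ and $Y$, and let $\tilde G$ be that of $\tilde Z$ and $\tilde Y$. They have order at most $2N$, and their entries differ by at most $4/(8N)$. So $\|G-\tilde G\|\le1$. With $E=[\,I,\,-F\,]$, we obtain
$$\|Z'-FY\|^2=\|EGE^\top\|\le\|E\tilde GE^\top\|+\|E\|^2\le\tau+(1+\tau)\le3\tau .$$
For a unit vector $u$, at most $12\tau/\gamma^2=s$ indices can thus have $|\langle u,z_i'-\hat z_i\rangle|>\gamma/2$. This gives (4.2).

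A digit takes $O(d)$ bits. The stored fingerprints and the seed take $(k\Lambda/(\rho\eta))^{O(1)}+O(d)$ bits. The matrices $M$ and $F$ are recomputed from these data. ∎

**Fading.** We now combine blocks of decreasing size.

**THEOREM 4.1.** *For each bound below there is a one-pass randomized algorithm that keeps $O(k)$ anchors and never exceeds that bound. For every fixed stream and time, its estimator is precise with probability at least $1-\delta$.*

*(a) For fixed $\rho,\eta$ and every $d$: $O(kd(\log\Delta+\Lambda))$ bits.*

*(b) For fixed $\rho,\eta$ and every $d$: $O(k(d+\Lambda^2)\log\Delta)$ bits.*

*(c) For all $\rho,\eta$ and $d\ge(k\Lambda/(\rho\eta))^{C}$: $O(kd(\log\Delta+\rho^{-2}))$ bits. Here $C$ and the implied constant are absolute.*

*Proof.* For a block, use Algorithm 1 in case (a), Algorithms 2 and 3 in case (b), and Algorithms 2 and 4 in case (c).

Algorithm 2 needs $O(Kd\log\Delta)$ bits for its anchors. Its other data take $O(K\Lambda^2\log\Delta+d)$ bits in case (b). In case (c) they take $(k\Lambda/(\rho\eta))^{O(1)}\log\Delta+O(d)$ bits. By Lemmas 4.1–4.6, a block therefore has additive error at most 3 with probability at least $1-\delta'$, and it obeys the stated memory bound with $K$ in place of $k$. An instance that would exceed this bound, or receive more than $N$ sample points, is stopped. This happens only on a failure event.

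For each epoch, run instances $j=0,\dots,J$ in parallel. Instance $j$ gives a point the weight that it will have at the end of the epoch, divided by $U_j=2^{j/2}\theta/100$. Its capacity is $K_j=W/U_j=100k\,2^{-j/2}\ge1$. The current epoch has age 0, the previous one has age 1, and so on. Discard instance $j$ once its epoch has age greater than $j$. The total capacity in memory is then at most
$$\sum_{j=0}^J(j+1)K_j=O(k).$$
This proves the bounds on anchors and memory. The clock $t\bmod H$ takes only $O(\Lambda)$ further bits.

At time $t$, the weights in the epoch of age $j$ equal their end-of-epoch values times a common known factor $f_j\le2^{1-j}$. Query instance $j$ of that epoch, multiply its estimate by $f_jU_j$, and sum over $j\le J$. With probability at least $1-\delta$, all queried instances succeed. Their additive errors sum to at most
$$\sum_j3f_jU_j\le0.06\,\theta\sum_j2^{-j/2}<\theta/2 .$$
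The older epochs weigh at most $2^{1-J}W\le\theta/2$ in total. ∎

### 4.2 Generating Clusters

Let $D(r,m)=\{q:w_t(q,r)\ge m\}$. The core objects of DBSCAN are the data points in $D(1,\mu)$. On a clustering request, we use the region $\hat D=\{q:\hat w(q)\ge(1-\eta)\mu-\theta\}$. If $\hat w$ is precise, Definition 3.1 gives
$$D(1,\mu)\ \subseteq\ \hat D\ \subseteq\ D\Big(1+\rho,\ \frac{1-\eta-2\beta}{1+\eta}\,\mu\Big).$$

Define the clusters of a region by chains of its points with steps of length at most 1. The core objects of any DBSCAN cluster then lie in one cluster of $\hat D$. Each cluster of $\hat D$ lies in one cluster of the relaxed region on the right. The relaxation is small when $\rho$, $\eta$ and $\beta$ are small. We do not claim an efficient procedure for listing these clusters.

## 5 Discussion

### 5.1 The Memory of DenStream

We recall the algorithm of [5]. It first tries to merge a new point into the nearest potential micro-cluster, and then into the nearest outlier micro-cluster. A merge succeeds if the resulting root-mean-square radius is at most 1. If both attempts fail, the point starts an outlier micro-cluster. Such a micro-cluster is promoted to a potential one when its weight exceeds $\theta$.

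Put
$$T_p=\Big\lceil\frac1\lambda\log\frac{\theta}{\theta-1}\Big\rceil,\qquad\zeta=2^{-\lambda T_p},\qquad\kappa=\frac1{1-\zeta}\le\theta .$$
At the end of every $T_p$-th step, an outlier micro-cluster of age $g$ is deleted if its weight is below $\kappa(1-\zeta^{1+g/T_p})$. Note that $vT_p\ge W(1-\zeta)\ge k$. In the examples below, the algorithm starts with no micro-clusters.

**THEOREM 5.1.** *At time $T$, DenStream holds at most $vT_p\,(2+\ln\min\{\kappa,\lceil T/T_p\rceil\})$ outlier micro-clusters. If $vT_p\ge\kappa$, some stream on the real line makes it hold at least $vT_p(\ln\kappa-3)$.*

*Proof.* Put $n=vT_p$ and $\xi_i=\kappa(1-\zeta^i)=1+\zeta+\dots+\zeta^{i-1}$, with $\xi_0=0$. Consider the $b$-th pruning, and number the periods of $T_p$ steps backwards from it, starting at 1. A micro-cluster created in period $i$ faces a threshold between $\xi_i$ and $\xi_{i+1}$. The points of periods $1,\dots,j$ weigh at most $n\xi_j$. So the numbers $c_i$ of survivors created in period $i$ satisfy
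$$\sum_{i\le j}c_i\xi_i\le n\xi_j\qquad(j\le b).$$
Since $1/\xi_i$ is decreasing, summation by parts gives
$$\sum_{i\le b}c_i\le n\sum_{i\le b}\frac{\xi_i-\xi_{i-1}}{\xi_i}\le n(1+\ln\xi_b).$$
Here $\xi_b\le\min\{\kappa,b\}$. At most $n$ micro-clusters are created before the next pruning. This proves the upper bound.

For the lower bound we may assume $\kappa\ge6$. Put $b=\lfloor\kappa/2\rfloor-2$ and
$$m_i=\Big\lceil\frac{i+1}{1-i/\kappa}\Big\rceil\le\frac{i+2}{1-i/\kappa}\le\kappa\qquad(1\le i\le b).$$
In period $i$, send $\lfloor n/m_i\rfloor$ runs, each consisting of $m_i$ copies of a new location. Place the locations so far apart that different runs never merge. No run is promoted, because $m_i\le\theta$. At every pruning up to the $b$-th, a run already sent has weight at least
$$m_i\zeta^i\ge m_i(1-i/\kappa)\ge i+1\ge\xi_{i+1},$$
so it survives. The number of runs is at least
$$\sum_{i\le b}\Big(\frac{n(1-i/\kappa)}{i+2}-1\Big)\ge n\Big(\ln\frac{b+3}{3}-1\Big)\ge n(\ln\kappa-3).\qquad∎$$

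For the example of [5], with $v=1000$, $\lambda=1/4$ and $\theta=2$, the bound is below 11,000 at all times. The figure given there is 512K for a million years. The next example shows that this memory does not ensure that dense places are found.

**PROPERTY 5.1.** Let $\kappa\ge10$, $3\mid v$ and $d=2vT_p$. There is a full-speed stream in which the origin carries a third of the weight, while DenStream never forms a potential micro-cluster.

*Proof.* In each step send $v/3$ triples $0,\ 2e,\ 2.2e$, where $e$ runs cyclically through the coordinate vectors. We show by induction that each triple forms its own outlier micro-cluster, with center $1.4e$ and squared radius $74/75$.

We have $\zeta\ge0.9$ and hence $\xi_4>3$. So such a micro-cluster is deleted before it reaches age $4T_p$. The live ones therefore have weights $w\in[1.96,3]$ and directions orthogonal to the current $e$. Adding the origin to one of them would give squared radius
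$$\frac{74}{75}\cdot\frac{w}{w+1}+\frac{1.96\,w}{(w+1)^2}>1 .$$
So the origin starts a new micro-cluster. That micro-cluster is the nearest one to $2e$, and then to $2.2e$. Both merges succeed, with squared radii $1$ and $74/75$. No weight ever exceeds $3<\theta$. ∎

### 5.2 A Lower Bound for All Algorithms

**THEOREM 5.2.** *Let $k\ge100$ and $\Delta\ge100k^{2/d}$. An algorithm whose estimator is precise with probability at least $2/3$, for each fixed stream and time, needs*
$$\Omega\big(kd\,(\log\Delta+\min\{d,\theta,\rho^{-2}\})\big)$$
*bits. This holds even if its random bits are free.*

*Proof.* We use streams of at most $W/2$ points within the first epoch, and query at its end. Every point then has weight at least $1/2$. Say that two streams *conflict* if, for some $q$, one has $w_t(q,1)\ge5\theta$ and the other has $w_t(q,1+\rho)=0$. No estimator is precise for both, since $\eta\le1/2$.

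Given a family of pairwise conflicting streams, fix the random bits so that the algorithm succeeds on two thirds of the family. These streams must lead to distinct states. It therefore suffices to construct large families. Put $\ell=\lfloor k/82\rfloor$. We use $\ell$ sites, each with at most $41\theta$ points.

Let $P$ be a maximal 10-separated subset of $B(0,\Delta-1)$. By comparison of volumes, $|P|\ge(\Delta/20)^d\ge k\Delta^{d/4}$. Choose any $\ell$ sites in $P$ and send $\lceil10\theta\rceil$ copies of each. Different choices conflict, and there are at least $\Delta^{d\ell/4}$ choices. This gives the term $kd\log\Delta$.

For the other term, put $m=\lfloor\min\{d/4,\ \theta,\ 1/(400\rho^2)\}\rfloor$. We may assume $d\ge200$ and $m\ge1$, since otherwise the first term dominates. Let $Z=(z_1,\dots,z_m)$ and $Z'$ be independent tuples of independent uniform unit vectors. Call an index $i$ *good* if $z_i$ is at distance at least $1/2$ from the span of $Z',z_1,\dots,z_{i-1}$.

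That span has dimension at most $d/2$. The squared projection of a uniform unit vector onto a $d'$-dimensional subspace is at most $d'/(2d)$ with probability at most $e^{-d'(\ln2-1/2)/2}$ [10]. So, conditionally on the earlier vectors, $i$ fails to be good with probability at most $e^{-d/21}$. The probability of fewer than $m/2$ good indices is thus at most $2^me^{-md/42}\le e^{-md/50}$. By a union bound, there is a collection of $\lfloor e^{md/100}\rfloor$ tuples in which every ordered pair of distinct members has at least $m/2$ good indices.

Fix such a pair $Z,Z'$. For each good $i$, let $f_i$ be the unit vector along the component of $z_i$ orthogonal to the span above. The $f_i$ are orthonormal and orthogonal to $Z'$. Also $\langle f_i,z_i\rangle\ge1/2$, and $\langle f_j,z_i\rangle=0$ for $j>i$. Choosing signs in increasing order of index, we can make
$$\Big|\Big\langle\sum_j\pm f_j,\ z_i\Big\rangle\Big|\ge\frac12\qquad\text{for every good }i.$$
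Normalize this sum and negate it if necessary. We obtain a unit vector $u\perp Z'$ with $\langle u,z_i\rangle\ge1/(2\sqrt m)\ge10\rho$ for at least $m/4$ indices.

Now fix $\ell$ sites of $P$ and assign to each a tuple from the collection. At a site $o$ with tuple $Z$, send $\lceil40\theta/m\rceil$ copies of each point $o+z_i/2$. Suppose two streams use different tuples $Z$ and $Z'$ at $o$. Take $q=o+\sigma u$, where $\sigma^2=(1+2\rho)^2-1/4$, so that $0.8\le\sigma\le3$.

In the second stream, the points of site $o$ are at distance exactly $1+2\rho$ from $q$, and all other points are farther away. In the first stream, at least $m/4$ indices satisfy
$$|o+z_i/2-q|^2=(1+2\rho)^2-\sigma\langle u,z_i\rangle\le1+8\rho-8\rho=1 .$$
Their copies weigh at least $5\theta$. So all $\lfloor e^{md/100}\rfloor^\ell$ streams conflict pairwise, which gives $\Omega(kdm)$ bits. ∎

Under the hypotheses of Theorem 5.2, part (a) of Theorem 4.1 is optimal when $\log\Delta=\Omega(\Lambda)$. Part (b) is optimal when $d\ge\Lambda^2$, and part (c) when $\theta\ge\rho^{-2}$. In the last two cases $d\ge\log k$, so the condition on $\Delta$ holds whenever $\Delta\ge400$.

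## 6 Conclusion

For fixed accuracy, a randomized algorithm can estimate the faded weight of every ball in the memory of $O(W/\theta)$ micro-clusters, in any dimension and for any length of stream. In high dimension, under the conditions above, the exact order of the memory is $kd(\log\Delta+\rho^{-2})$ bits. The pruning rule of DenStream needs an additional factor $\ln\kappa$ on fast streams, and it can still miss dense places.

Our results concern memory. We have not optimized constants or running times, and we report no experiments. It remains open whether a deterministic algorithm can attain these bounds, and what the optimal number of bits is when both $d$ and $\Delta$ are small.
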